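\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\|#1\|_{(s)}}
\newcommand{\Xt}{\tilde X}
\newcommand{\St}{\tilde S}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Tc}{\mathcal{T}}

\title{Sharp Bounds for the Fly Hash: Three Inputs per Cell Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fly hash forms $m$ sums of $s$ randomly chosen coordinates of a vector in $\R^n$ and records which $k$ sums are largest. We determine the distance that it preserves when $k/m$ is a constant. For every $s\ge3$, the Hamming distance between codes is equivalent to an explicit norm that interpolates between $\ell_1$ and $\ell_2$, up to an additive error and with constants independent of $s$. For arbitrary bounded inputs the additive error is $s^{-1/2}+\frac nm\log\frac mn$, and $s^{-1/2}$ cannot be improved. For inputs whose coordinates fill out an interval without saturating the cells, $s^{-1/2}$ is replaced by the spacing of the coordinates. Down to that spacing, a linear program recovers such an input from its code with error $O(n/m)$, already for $s=3$. No connection matrix, sparse or dense, gives a better rate. For $s=2$ recovery fails however large $m$ is.
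\end{abstract}

\section{Introduction}

Several sensory circuits represent a signal by expanding it at random and then keeping only the strongest responses. Dasgupta, Stevens and Navlakha \cite{DSN} turned the olfactory circuit of the fruit fly into a hashing algorithm of this kind. Each of $m$ cells adds up $s$ of the $n$ coordinates of the input $x$, and the code $z(x)\in\{0,1\}^m$ marks the $k$ cells with the largest sums. In the fly, $n\approx50$, $m\approx2000$, $s\approx6$ and $k/m\approx0.05$. The algorithm performs well in similarity search \cite{DSN,SN,KR}. To explain this, one would like to find a norm and a small number $\Delta$ such that
\begin{equation}\label{eq:goal}
C^{-1}\|x-y\|-\Delta\ \le\ d_H(z(x),z(y))\ \le\ C\|x-y\|+\Delta
\end{equation}
for all standardized inputs $x,y$. Here $d_H$ is the fraction of cells on which two codes differ. The left inequality is the difficult one, since each cell sees only a few coordinates, all weights are equal, and all cells share one threshold.

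\smallskip
{\bf Dense and sparse connections:} For the signs of Gaussian projections, \eqref{eq:goal} is the subject of the theory of binary embeddings \cite{JLBB,PV,OR}. The theory of the winner-take-all step has also been developed mostly for dense rotation-invariant connections. Dasgupta and Tosh \cite{DT} prove approximation theorems in that model, and Sinha and Tosh \cite{ST} build on them for density estimation. For sparse binary connections, the analysis in \cite{DSN} concerns the linear step, while \cite{DSSN,PapV} estimate the expected overlap of the codes of two fixed binary inputs. Results on one-bit sensing with non-Gaussian rows rely either on a normal approximation \cite{ALPV}, which is uninformative for bounded $s$, or on independent random thresholds \cite{DM}, which the fly hash does not have. To our knowledge it has been open whether \eqref{eq:goal} holds for the fly hash itself with bounded $s$, and in which norm. We prove it for all $s\ge 3$ and identify the norm. For bounded $s$ it is the $\ell_1$ norm.

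\smallskip
{\bf The number of inputs per cell:} To reach additive error $\delta$ on all bounded inputs, $s\asymp\delta^{-2}$ inputs per cell are necessary and sufficient. The hard inputs are nearly binary. When the coordinates take graded values, $s=3$ is enough for every $\delta$ above the spacing of those values, and $s=2$ is not.

\smallskip
{\bf Resolution and decoding:} A fixed graded input is determined by its code up to an error of order $n/m$, with no logarithmic factor, and a linear program attains this error. We show that no $m\times n$ matrix does better. On these inputs, three connections per cell are therefore as good as $n$ connections up to a constant factor.

\smallskip
{\bf Techniques:} The main step is a stability theorem. If two sums of three independent terms nearly always fall on the same side of their thresholds, then the terms are nearly proportional, with an error linear in the probability of disagreement. The special role of three terms is familiar from Debreu's theorem on additive utilities \cite{Deb}. Our proof reduces to an approximate functional equation, which we solve by the self-correction method of linearity testing \cite{BLR,EKR} and a stability argument in the manner of Hyers \cite{Hy}. To pass from a net to all inputs we use an idea of Oymak and Recht \cite{OR}, who count sign changes by comparing the $\ell_1$ mass of a perturbation with the margins it must overcome. We apply it to the cells near the threshold only. Together with nets localized at the target, as in \cite{BL}, this avoids logarithmic losses.

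\section{Main results on the fly hash}

Norms on $\R^n$ are normalized, so that $\|u\|_q=(\frac1n\sum_i|u_i|^q)^{1/q}$. The same symbol denotes the $L_q$ norm of a random variable. For vectors and random variables alike, put
\[
\sn{u}=\inf_{u=u'+u''}\big\{\|u'\|_2+\sqrt s\,\|u''\|_1\big\}.
\]
If $I$ is a uniformly random index then $\sn{u_I}=\sn u$, as one sees by conditioning on $I$. We have
\[
\|u\|_1\le\sn u\le\min\{\|u\|_2,\ \sqrt s\,\|u\|_1\}.
\]
Up to constants, this norm measures the largest $n/s$ coordinates by $\sqrt s\|\cdot\|_1$ and the others by $\|\cdot\|_2$ \cite{Hol}. Norms of this type describe moments of sums of independent variables \cite{JS}.

Fix a parameter $L\ge2$. Unless stated otherwise, $c,C,c_i,C_i$ are positive constants that depend only on $L$, and
\[
3\le s\le n,\qquad p:=k/m\in[1/L,\,1-1/L].
\]

\begin{definition}[Fly hash]
The matrix $A\in\R^{m\times n}$ has independent rows $e_{I_1}+\dots+e_{I_s}$, where $I_1,\dots,I_s$ are independent and uniform in $\{1,\dots,n\}$. A \emph{code} of $x$ is a vector $z\in\{0,1\}^m$ with $k$ ones such that $(Ax)_i\ge(Ax)_j$ whenever $z_i=1$ and $z_j=0$.
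\end{definition}

Ties may thus be broken in any way. Adding a constant to $x$ or multiplying it by a positive number does not change its codes. We therefore work with the standardized inputs
\[
K=\Big\{x\in\R^n:\ \sum_i x_i=0,\ \|x\|_2=1,\ \|x\|_\infty\le L\Big\}.
\]

\begin{definition}[Graded laws and granularity]\label{def:graded}
A law $\nu$ with mean $0$ and variance $1$ is \emph{graded} if the following hold.
\begin{itemize}
\item It is supported on an interval $[\alpha,\beta]\subset[-L,L]$, where it has a density between $1/L$ and $L$.
\item The sum $\Sigma$ of $s$ independent samples from $\nu$ satisfies
\begin{equation}\label{eq:sat}
\Pro\big(\Sigma\ge(s-1)\beta+\alpha\big)\le(1-\tfrac1L)p,\qquad
\Pro\big(\Sigma\le(s-1)\alpha+\beta\big)\le(1-\tfrac1L)(1-p).
\end{equation}
\end{itemize}
Let $\mu_x$ be the empirical law of the coordinates of $x$ and $W_2$ the quadratic Wasserstein distance. The \emph{granularity} of $x\in K$ is
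\[
\eta(x)=\min\Big\{s^{-1/2},\ \inf_{\nu\text{ graded}}W_2(\mu_x,\nu)\Big\}.
\]
\end{definition}

Condition \eqref{eq:sat} rules out saturation. If the threshold exceeded $(s-1)\beta+\alpha$, no cell reading a coordinate near $\alpha$ could win, and such coordinates would be invisible. For the uniform law both probabilities in \eqref{eq:sat} equal $1/s!$, so the condition asks for $1/s!<p<1-1/s!$. By Chebyshev's inequality it is automatic for $s\ge C$.

The first theorem establishes \eqref{eq:goal}. The main case is $V=\R^n$ and $d=n$.

\begin{theorem}\label{thm:embed}
Let $V\subset\R^n$ be a subspace of dimension $d\le m$, and put $\Delta(x)=\eta(x)+\frac dm\log\frac{em}{d}$. With probability at least $1-e^{-d}$, for all $x,y\in K\cap V$ and all codes $z$ of $x$ and $z'$ of $y$:
\begin{itemize}
\item {\bf Close inputs have close codes:} $\ d_H(z,z')\le C\big(\sn{x-y}+\Delta(x)\big)$.
\item {\bf Close codes come from close inputs:} $\ \sn{x-y}\le C\big(d_H(z,z')+\Delta(x)\big)$.
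\end{itemize}
\end{theorem}

Only one of the two inputs needs to have small granularity. When that input is fixed in advance, the second inequality holds without the logarithm.

\begin{theorem}\label{thm:local}
Fix $x\in K$. With probability at least $1-2e^{-n}$, for all $y\in K$ and all codes $z$ of $x$ and $z'$ of $y$,
\[
\sn{x-y}\le C\Big(d_H(z,z')+\eta(x)+\frac nm\Big).
\]
\end{theorem}

\noindent{\bf Implications for particular inputs and matrices:}
\begin{itemize}
\item \emph{Arbitrary inputs.} For $u=x-y$ we have $\|u\|_2^2\le(\|u\|_2+2Ls^{-1/2})\sn u$, and hence $\|u\|_2\le\sn u+2Ls^{-1/2}$. So \eqref{eq:goal} holds on all of $K$ for the Euclidean norm, with $\Delta=C(s^{-1/2}+\frac nm\log\frac{em}n)$.
\item \emph{Graded inputs.} Fix $s\ge3$ and let $x$ be a standardized sample of size $n$ from a graded law. Cut the support into intervals of length about $C\log n/n$ and spread the empirical mass of each interval uniformly over it. With probability tending to one, the result is graded after standardization, for a larger $L$. Thus $\eta(x)=O(\log n/n)$. For $m\le n^2/\log n$ the code determines $x$ within $K$ up to $O(n/m)$ in $\ell_1$. Equally spaced coordinates give $\eta(x)=O(1/n)$ whenever the uniform law is graded.
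\item \emph{Distinct connections.} If each cell reads $s$ distinct coordinates, both theorems hold with $s^2/n$ added to $\eta(x)$; see Lemma \ref{lem:distinct}. This costs nothing for bounded $s$, because
\begin{equation}\label{eq:etalow}
\eta(x)\ge c/n.
\end{equation}
Indeed, a graded law puts mass at most $1/2$ within distance $1/(4Ln)$ of the atoms of $\mu_x$.
\end{itemize}

The next theorem shows that the hypothesis $s\ge3$ and the terms $n/m$ and $s^{-1/2}$ are all needed.

\begin{theorem}\label{thm:lower}
Let $n\ge4$, and break ties by the index of the cell. The following hold with absolute constants.
\begin{itemize}
\item {\bf Two inputs do not suffice:} Let $s=2$ and let $x$ be the standardized vector with equally spaced coordinates. For every $m,k$ and every realization of $A$, there is a standardized $y$ with the same code as $x$, with $\|y\|_\infty\le C$ and $\|x-y\|_1\ge c$.
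\item {\bf The rate $n/m$ is optimal:} Let $A$ be any real $m\times n$ matrix with $n\le m\le2^n$, and let $x$ be a standardized sample from the uniform law. Every estimate $\hat x$ computed from the code of $x$ satisfies $\|\hat x-x\|_1\ge cn/m$ with probability at least $1-e^{-n}$.
\item {\bf The term $s^{-1/2}$ is optimal:} Let $4$ divide $n$ and let $0<a\le1/2$. There are $x,y\in K$ with $\|x-y\|_1\ge ca/\sqrt s$ whose codes, with probability at least $1-e^{-n}$, are at distance at most $Ce^{-1/(8a^2)}/\sqrt s+Cn/m$.
\end{itemize}
\end{theorem}

Taking $a$ small and $m$ large in the last statement shows that no choice of $C$ in \eqref{eq:goal} allows $\Delta=o(s^{-1/2})$ on all of $K$. Our constants depend on $k/m$ through $L$, so we make no claim about the regime $k/m\to0$. We also do not decide whether the logarithm in Theorem \ref{thm:embed} is necessary.

Section \ref{sec:main} derives Theorem \ref{thm:embed} from a statement about a single random cell, which is proved in Section \ref{sec:three}. Section \ref{sec:local} proves Theorem \ref{thm:local} and describes the decoder. Section \ref{sec:lower} proves Theorem \ref{thm:lower}.

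\section{Main proofs}\label{sec:main}

Fix $x\in K$ and write $\eta=\eta(x)$. Let $I$ be a uniformly random index and $X=x_I$. We attach to $X$ a surrogate $\Xt$. If $\eta<s^{-1/2}$, which we call the \emph{graded case}, we enlarge the probability space and take $\Xt$ with a graded law and $\|\Xt-X\|_2\le2\eta$. Otherwise we take $\Xt=X$. A random cell consists of $s$ independent copies $(I_j,\Xt_j)$. For $u\in\R^n$ set
\[
S_u=\frac1{\sqrt s}\sum_{j=1}^s u_{I_j},\qquad \St=\frac1{\sqrt s}\sum_{j=1}^s\Xt_j,\qquad \Xi=\St-S_x .
\]
The value of $S_u$ at the $i$th row of $A$ is $S_u^{(i)}=(Au)_i/\sqrt s$.

Call $t\in\R$ \emph{admissible} if $|\Pro(S_x>t)-p|\le1/(4L^2)$. By Chebyshev's inequality an admissible $t$ has $|t|\le\sqrt{2L}$. The event that a cell separates $x$ from $y$ with margin $\delta$ is
\[
\Ec(y,t,\tau,\delta)=\{S_x>t+\delta,\ S_y<\tau-\delta\}\cup\{S_x<t-\delta,\ S_y>\tau+\delta\}.
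\]
Both of our upper bounds on $\sn{x-y}$ rest on the following theorem.

\begin{theorem}\label{thm:cell}
There are $\delta_0,C_1>0$, depending only on $L$, with the following property. Let $y\in K$, let $t$ be admissible, and let $\tau\in\R$ and $\eta\le\delta\le\delta_0$. If $\Pro(\Ec(y,t,\tau,\delta))\le\delta$, then
\[
\sn{x-y}+|t-\tau|\le C_1\delta .
\]
\end{theorem}

\subsection{Preliminary results for the proof}

Sums of the surrogate behave like variables with a density at all scales above $\eta$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:density}
Let $s/5\le r\le s$ and $Z=r^{-1/2}(\Xt_1+\dots+\Xt_r)$.
\begin{itemize}
\item[(a)] Every interval $J$ satisfies $\Pro(Z\in J)\le C(|J|+\eta)$.
\item[(b)] For each $M\ge1$ there are $s_0$ and $C_M$, depending only on $M$ and $L$, such that the following holds for $s\ge s_0$. There is a variable $N$, independent of the cell, such that $|N|\le C_M\eta$ and $Z+N$ has a density between $1/C_M$ and $C_M$ on $[-M,M]$.
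\end{itemize}
\end{lemma}

We now bound the probability that a perturbation $u$ can carry a cell across a threshold. The exponential weight is needed only in Section \ref{sec:local}; elsewhere we take $v=0$.

\begin{lemma}\label{lem:flip}
Let $u,v\in\R^n$ have mean zero, with $\|v\|_\infty\le1$. For $t\in\R$ and $\rho\ge0$, the event $\Fc=\{|\St-t|\le\rho+|S_u|+|\Xi|\}$ satisfies
\[
\E\big[e^{|S_v|}\mathbf 1_\Fc\big]\le C\big(\rho+\sn u+\eta\big).
\]
In particular this holds for the smaller event $\{|S_x-t|\le\rho+|S_u|\}$.
\end{lemma}

\begin{proof}
Split the $s$ terms into three blocks, each of size at least $\lfloor s/3\rfloor\ge s/5$. Let $W_j,R_j,\Xi_j$ be the contributions of block $j$ to $S_u,S_v,\Xi$. Then
\[
e^{|S_v|}\mathbf 1_\Fc\le\sum_{j,l=1}^3e^{3|R_l|}\,\mathbf 1\big\{|\St-t|\le\rho+3|W_j|+3|\Xi_j|\big\}.
\]
For each pair $j,l$, some block differs from both. Integrate over it first and use Lemma \ref{lem:density}(a). The expectation of the term is then at most
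\[
C\,\E\big[(\rho+\eta+|W_j|+|\Xi_j|)\,e^{3|R_l|}\big].
\]
By Hoeffding's lemma $\E e^{6|R_l|}\le C$, and this remains true conditionally on any one index. Cauchy--Schwarz gives $\E|\Xi_j|e^{3|R_l|}\le C\eta$.

Write $u=u'+u''$. We may take both parts to have mean zero, at the cost of a factor $2$ in $\|u''\|_1$. The part of $W_j$ coming from $u'$ contributes at most $C\|u'\|_2$, by Cauchy--Schwarz. For $u''$, treat each summand separately and condition on its index. This gives at most $C\sqrt s\|u''\|_1$. Take the infimum over decompositions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:embed}}\label{sec:proofembed}

Write $\Pro_m$ for the fraction of rows of $A$ that lie in an event. We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Suppose a family of events has at most $\Pi$ traces on any $2m$ points. Then with probability at least $1-8\Pi e^{-m\eps/4}$, every event in the family satisfies $|\Pro-\Pro_m|\le(\eps\max\{\Pro,\Pro_m\})^{1/2}$.

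Take the events determined by the signs of $S_x-t$ and $S_y-\tau$, over all $x,y\in V$ and $t,\tau\in\R$. By Sauer's lemma for halfspaces, $\log\Pi\le Cd\log(em/d)$. So for $\eps=C\frac dm\log\frac{em}d$, with probability at least $1-e^{-d}$, all these events satisfy
\begin{equation}\label{eq:vc}
\Pro\le2\Pro_m+\eps,\qquad \Pro_m\le2\Pro+\eps,\qquad|\Pro-\Pro_m|\le\sqrt\eps .
\end{equation}
The rest of the argument is deterministic. Fix $x,y$ and codes $z,z'$. Let $t$ be a \emph{threshold} of $z$, meaning that $S_x^{(i)}\ge t$ when $z_i=1$ and $S_x^{(i)}\le t$ when $z_i=0$. Let $\tau$ be a threshold of $z'$.

Both codes have $k$ ones, so the two kinds of disagreement are equally frequent. If $\tau\ge t$, each row with $z_i=0$ and $z_i'=1$ has $S_x^{(i)}\le t\le S_y^{(i)}$. If $\tau<t$, each row with $z_i=1$ and $z_i'=0$ has $S_y^{(i)}\le t\le S_x^{(i)}$. In either case
\[
d_H(z,z')\le2\Pro_m\big((S_x-t)(S_y-t)\le0\big)\le4\Pro\big(|S_x-t|\le|S_{x-y}|\big)+2\eps .
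\]
Lemma \ref{lem:flip} now gives the first statement.

For the second statement we may assume that $\eta$, $\eps$ and $d_H(z,z')$ are smaller than a constant of our choice, since $\sn{x-y}\le2$. We have $\Pro_m(S_x>t)\le p\le\Pro_m(S_x\ge t)$, and $\Pro(S_x=t)\le C\eta$ by Lemma \ref{lem:flip}. By \eqref{eq:vc}, $t$ is therefore admissible. Each row with $(S_x^{(i)}-t)(S_y^{(i)}-\tau)<0$ has $z_i\ne z_i'$, so
\[
\Pro\big((S_x-t)(S_y-\tau)<0\big)\le2d_H(z,z')+\eps .
\]
Apply Theorem \ref{thm:cell} with $\delta=2d_H(z,z')+\eps+\eta$.\qed

\section{Rigidity of sums of three inputs}\label{sec:three}

We reduce every value of $s$ to the following statement about three variables. Nothing is assumed about $V$ beyond a first moment, and $V$ need not be a function of $Z$. Throughout, $F(u)=\min\{1,|u|\}$.

\begin{theorem}\label{thm:three}
Let $B\ge1$, and let $(Z,V)$ be a pair of real random variables with $\E|V|\le B$. Suppose $Z$ has a density between $1/B$ and $B$ on an interval $J=[\alpha,\beta]$ with $1/B\le|J|\le B$. Let $2\alpha+\beta+1/B\le t\le\alpha+2\beta-1/B$, let $\tau\in\R$ and let $\delta>0$. Suppose that three independent copies $(Z_j,V_j)$ satisfy
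\begin{equation}\label{eq:threehyp}
\Pro\Big(\sum Z_j>t,\ \sum V_j<\tau-\delta\Big)+\Pro\Big(\sum Z_j<t,\ \sum V_j>\tau+\delta\Big)\le\delta .
\end{equation}
Then there are $\lambda,b\in\R$ such that $|\lambda|\le C$ and $\E\big[F(V-\lambda Z-b)\mathbf 1\{Z\in J\}\big]\le C\delta$, where $C$ depends only on $B$.
\end{theorem}

\begin{proof}
Constants in this proof depend on $B$. We may assume that $\delta$ is small, since otherwise $\lambda=b=0$ works.

Replace the law of $Z$ by the uniform law on $J$, keeping the conditional law of $V$ given $Z$. Then shift and rescale $Z$ so that $t=0$ and $|J|=1$. These changes affect $B$, $\delta$ and the conclusion only by constant factors. We now have
\begin{equation}\label{eq:ends}
2\alpha+\beta\le-1/B,\qquad\alpha+2\beta\ge1/B,
\end{equation}
so $J\supset[-\frac13,\frac13]$. Write $V=f(Z,\omega)$, where $\omega$ is independent of $Z$. Different $\omega$'s below are independent copies. Set
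\[
\rho=\frac1{32},\qquad\kappa=\frac1{2B},\qquad\gamma=\frac{\kappa\rho}{256}.
\]

\smallskip\noindent{\bf Step 1: $V_1+V_2$ is nearly a function of $Z_1+Z_2$.}
Let $q(w)=\inf\{v:\Pro(V\le v)\ge w-\alpha\}$ be the quantile function of $V$, parametrized by $J$. It is nondecreasing, and $|q|\le24B$ on $[-\frac7{24},\frac7{24}]$ by Markov's inequality.

Given the first two pairs, put $w=-Z_1-Z_2$ and $v=\tau-V_1-V_2$. The conditional probability of the event in \eqref{eq:threehyp} is
\[
D=\Pro(Z_3>w,\ V_3<v-\delta)+\Pro(Z_3<w,\ V_3>v+\delta).
\]
Let $r=32\delta/\gamma$, which we may assume is at most $1/24$. If $|w|\le\frac14$ and $D<r$, then
\[
\Pro(V_3\le v+\delta)>w-\alpha-r,\qquad \Pro(V_3<v-\delta)<w-\alpha+r.
\]
Hence $q(w-r)-\delta\le v\le q(w+r)+\delta$, and
\[
|v-q(w)|\le\delta+q(w+r)-q(w-r).
\]
Now condition $Z_1,Z_2$ to lie in $[-4\rho,4\rho]=[-\frac18,\frac18]$. Then $\E D\le16\delta$, so $D<r$ except with probability $\gamma/2$. The density of $w$ is at most $4$, and
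\[
\int_{-1/4}^{1/4}\big(q(w+r)-q(w-r)\big)\,dw\le96Br .
\]
By Markov's inequality there is $\eps=C\delta$ such that, with $G(\sigma)=\tau-q(-\sigma)$,
\begin{equation}\label{eq:pexider}
\Pro\big(|f(Z_1,\omega_1)+f(Z_2,\omega_2)-G(Z_1+Z_2)|>\eps\big)\le\gamma
\end{equation}
for $(Z_1,Z_2)$ uniform on $[-4\rho,4\rho]^2$.

\smallskip\noindent{\bf Step 2: $V$ is nearly affine on most of $[-\rho,\rho]$.}
Fix $|h|\le2\rho$ and put $\Delta_h(\xi)=f(\xi+h,\omega')-f(\xi,\omega)$. Let $\xi,\xi'$ be independent and uniform on $[-2\rho,2\rho]$. The pairs $(\xi+h,\xi')$ and $(\xi,\xi'+h)$ have the same sum. The density of each is at most four times the uniform density on $[-4\rho,4\rho]^2$. By \eqref{eq:pexider}, two independent copies of $\Delta_h(\xi)$ therefore differ by at most $2\eps$, except with probability $8\gamma$. Fixing one copy gives a number $\ell(h)$ with
\begin{equation}\label{eq:shift}
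\Pro\big(|\Delta_h(\xi)-\ell(h)|>2\eps\big)\le8\gamma .
\end{equation}
Since $\E|\Delta_h(\xi)|\le C$, we have $|\ell(h)|\le C$.

Let $h,h',h+h'\in[-2\rho,2\rho]$. Take $\xi$ uniform on an interval of length $2\rho$ on which $\xi$ and $\xi+h$ both stay in $[-2\rho,2\rho]$. Evaluate $f$ with independent $\omega$'s at $\xi$, $\xi+h$ and $\xi+h+h'$. Each of the three differences violates its bound in \eqref{eq:shift} with probability at most $16\gamma$. As $48\gamma<1$, all three bounds hold at some outcome, and so
\[
|\ell(h+h')-\ell(h)-\ell(h')|\le6\eps .
\]
Put $\lambda=\ell(2\rho)/(2\rho)$, so that $|\lambda|\le C$. Let $g(h)=\ell(h)-\lambda h$ and $M=\sup_{[0,2\rho]}|g|<\infty$. For $0\le h\le\rho$, comparing with $2h$ gives $|g(h)|\le M/2+3\eps$. For $\rho\le h\le2\rho$, we use $g(2\rho)=0$ to get $|g(h)|\le|g(2\rho-h)|+6\eps$. Hence $M\le18\eps$. Since $|g(0)|\le6\eps$, it follows that $|g|\le30\eps$ on all of $[-2\rho,2\rho]$. Thus \eqref{eq:shift} holds with $\lambda h$ in place of $\ell(h)$ and $32\eps$ in place of $2\eps$.

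Now let $\xi,\xi'$ be independent and uniform on $[-\rho,\rho]$. The density of $(\xi,\xi'-\xi)$ is at most four times the uniform density on $[-2\rho,2\rho]^2$. So $f(\xi',\omega')-\lambda\xi'$ and $f(\xi,\omega)-\lambda\xi$ differ by at most $32\eps$, except with probability $32\gamma=\kappa\rho/8$. Fixing $(\xi,\omega)$, we find $b$ such that
\begin{equation}\label{eq:good}
\Pro\big(|V-\lambda Z-b|>\eps'\ \big|\ Z\in J'\big)\le\kappa\rho/8
\end{equation}
with $J'=[-\rho,\rho]$ and $\eps'=32\eps$.

\smallskip\noindent{\bf Step 3: from most of an interval to all of a larger one.}
Suppose \eqref{eq:good} holds for some $b$, some $\eps'$ and some $J'=[-a,a']\subset J$ with $a,a'\ge\rho$. Put $\theta=2-\kappa\ge\frac32$, $J''=[-\theta a',\theta a]\cap J$ and $b''=\tau-2b$. We claim that
\begin{equation}\label{eq:extend}
\E\big[F(V-\lambda Z-b'')\mathbf 1\{Z\in J''\}\big]\le C(\delta+\eps').
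\end{equation}

Call a pair $(Z,V)$ good if $Z\in J'$ and $|V-\lambda Z-b|\le\eps'$. Let $\chi(\zeta)$ be the probability of this given $Z=\zeta$. On the event that the first two pairs are good, $Z_1+Z_2$ has density $\chi*\chi$, and \eqref{eq:good} gives
\[
\chi*\chi\ge\mathbf 1_{J'}*\mathbf 1_{J'}-\kappa\rho/4 .
\]
The convolution on the right is the distance to the complement of $[-2a,2a']$. For $\zeta\in J''$ it is at least $\kappa\rho$ at the point $-\zeta$. Hence $\chi*\chi\ge\kappa\rho/4$ within distance $\kappa\rho/2$ of $-\zeta$.

Condition on the third pair, with $Z_3\in J''$, and put $u=V_3-\lambda Z_3-b''$. If the first two pairs are good, then
\[
\Big|\sum V_j-\tau-\lambda\sum Z_j-u\Big|\le2\eps' .
\]
The event in \eqref{eq:threehyp} then occurs whenever $\sum Z_j$ has the sign opposite to $u$ and $|\lambda\sum Z_j|<|u|-2\eps'-\delta$. Its conditional probability is therefore at least
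\[
\frac{\kappa\rho}4\min\Big\{\frac{\kappa\rho}2,\ \frac{(|u|-2\eps'-\delta)_+}{1+|\lambda|}\Big\}.
\]
Averaging over the third pair proves \eqref{eq:extend}.

By Markov's inequality, \eqref{eq:extend} implies \eqref{eq:good} for $J''$ and $b''$, with $\eps'$ replaced by $C(\delta+\eps')$, as long as the latter is less than $1$. So the step can be repeated. By \eqref{eq:ends} we have $\theta\beta\ge|\alpha|$ and $\theta|\alpha|\ge\beta$. By induction, the interval obtained after $j$ steps contains $[-\theta^j\rho,\theta^j\rho]\cap J$. After nine steps it equals $J$, and \eqref{eq:extend} is the conclusion of the theorem.
\end{proof}

For large $s$ we apply Theorem \ref{thm:three} to sums over blocks. The next lemma, proved in the appendix, returns from a block to a single term.

\begin{lemma}\label{lem:block}
Let $(X,U)$ be a centered pair with $\E X^2=1$, $|X|\le L$ and $|U|\le B$, where $B\ge1$. Let $r\ge L^2$, and let $(Z,W)$ be the sum of $r$ independent copies divided by $\sqrt r$. Then, for an absolute constant $C$ and every $b\in\R$,
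\[
\|U\|_{(r)}\le CB\;\E\big[F(W-b)\mathbf 1\{|Z|\le51\}\big].
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:cell}}

Write $Y=y_I$. By Lemma \ref{lem:flip}, $|\St-t|>\delta+|\Xi|$ except with probability $C\delta$. If $\delta_0$ is small, the hypotheses therefore give
\begin{gather}
\Pro(\St>t,\ S_y<\tau-\delta)+\Pro(\St<t,\ S_y>\tau+\delta)\le C\delta,\label{eq:dis}\\
|\Pro(\St>t)-p|\le1/(2L^2).\label{eq:level}
\end{gather}
We first show that
\begin{equation}\label{eq:prop}
\sn{Y-\lambda\Xt}\le C\delta\quad\text{for some }|\lambda|\le C .
\end{equation}
The argument depends on whether $s$ exceeds a constant $s_0=s_0(L)$, which is fixed in the first case. We choose $\delta_0$ after $s_0$.

\smallskip\noindent{\bf Large $s$.}
Let $r=\lfloor s/3\rfloor$ and form three blocks of $r$ terms. Let $(Z_j,V_j)$ be the sum of $(\Xt,Y)$ over block $j$, divided by $\sqrt r$. At most two terms are left over. Fix their values so that the conditional probability in \eqref{eq:dis} is at most $C\delta$. Then \eqref{eq:threehyp} holds with $C\delta$ in place of $\delta$ and with thresholds $t',\tau'$, where $|t'|\le\sqrt{10L}+2L$.

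Put $M=52+\sqrt{10L}+2L$. Choose $s_0\ge5L^2$ so that Lemma \ref{lem:density}(b) applies with this $M$, and suppose $s\ge s_0$. Add independent copies $N_j$ of $N$ to the $Z_j$. By Lemma \ref{lem:density}(a), this changes the probability in \eqref{eq:threehyp} by at most $C\eta\le C\delta$. Theorem \ref{thm:three} now applies to $(Z_1+N_1,V_1)$ with $J=[-M,M]$. Since $|N_1|\le C\delta\le1$, it gives
\[
\E\big[F(V_1-\lambda Z_1-b)\mathbf 1\{|Z_1|\le51\}\big]\le C\delta,\qquad|\lambda|\le C .
\]
Apply Lemma \ref{lem:block} to the pair $(\Xt,\,Y-\lambda\Xt)$. As $\sn\cdot\le\sqrt5\,\|\cdot\|_{(r)}$, we obtain \eqref{eq:prop}.

\smallskip\noindent{\bf Small $s$.}
Suppose $s<s_0$. Taking $\delta_0<s_0^{-1/2}$ puts us in the graded case. Let $[\alpha,\beta]$ be the support of $\Xt$. Its length is at least $2$, because the variance is $1$. The sum $\sqrt s\,\St$ has density at most $L$, so \eqref{eq:sat} and \eqref{eq:level} give
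\begin{equation}\label{eq:inside}
(s-1)\alpha+\beta+\frac1{2L^3}\ \le\ t\sqrt s\ \le\ (s-1)\beta+\alpha-\frac1{2L^3}.
\end{equation}
Rescale $[\alpha,\beta]$ to $[0,1]$. The threshold for the sum becomes some $t_1\in[1+\mu,\,s-1-\mu]$ with $\mu\ge c$. Put $\xi=(t_1-1)/(s-2)$, so that
\[
t_1-(s-3)\xi=1+\xi,\qquad\mu/s\le\xi\le1-\mu/s .
\]
With probability at least $c$, the last $s-3$ rescaled variables all lie within $\mu/(2s^2)$ of $\xi$. We can thus fix the last $s-3$ pairs $(\Xt_j,Y_j)$ in this range so that the conditional probability in \eqref{eq:dis} is at most $C\delta$. The threshold left for the first three variables lies in $[1+\frac\mu{2s},\,2-\frac\mu{2s}]$.

Theorem \ref{thm:three} applies on the whole support and gives $\E F(Y-\lambda\Xt-b)\le C\delta$ with $|\lambda|\le C$. For small $\delta_0$ this forces $|b|\le C$. The variable inside $F$ is then bounded, so $\|Y-\lambda\Xt-b\|_1\le C\delta$. Taking means gives $|b|\le C\delta$. Since $\sn\cdot\le\sqrt{s_0}\,\|\cdot\|_1$, we obtain \eqref{eq:prop}.

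\smallskip\noindent{\bf The slope.}
From \eqref{eq:prop},
\[
|1-\lambda^2|=|\E(Y-\lambda\Xt)(Y+\lambda\Xt)|\le C\delta.
\]
Together with $\|\Xt-X\|_2\le2\delta$, this shows that $\sn{x-y}\le C\delta$ or $\sn{x+y}\le C\delta$.

Suppose the latter. By Lemma \ref{lem:flip}, $|\St-t|>\delta+|\St+S_y|$ except with probability $C\delta$. When this inequality holds, $\St>t$ implies $S_y<-t-\delta$, and $\St<t$ implies $S_y>-t+\delta$. Use the first implication if $\tau\ge-t$ and the second otherwise. By \eqref{eq:level}, the left side of \eqref{eq:dis} is at least $1/(2L)-C\delta$. This is impossible for small $\delta_0$. Hence $\sn{x-y}\le C\delta$.

\smallskip\noindent{\bf The thresholds.}
There is $c_0>0$ such that, for $0\le g\le c_0$, the variable $\St$ lies in each of $(t,t+g)$ and $(t-g,t)$ with probability at least $cg-C\delta$. For large $s$ this follows from Lemma \ref{lem:density}(b) with $r=s$. For small $s$, \eqref{eq:inside} places $t\sqrt s$ at distance at least $2$ from the ends of the support of the sum, so the density is bounded below near it.

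Suppose $\tau\ge t$; the other case is symmetric. Let $g=\min\{\tau-t,c_0\}$ and assume $g\ge3\delta$. If $t<\St<t+g/3$ and $|\St-t|>|\St-S_y|$, then $S_y<t+2g/3\le\tau-\delta$. By Lemma \ref{lem:flip} with $u=x-y$, the second condition fails with probability at most $C\delta$. So \eqref{eq:dis} gives $g\le C\delta$. For small $\delta_0$ this means $\tau-t\le C\delta$.\qed

\section{Optimal resolution at a fixed input}\label{sec:local}

\subsection{Proof of Theorem \ref{thm:local}}

We may assume that $\eta+n/m$ is smaller than a constant of our choice. Work on the event \eqref{eq:vc} with $V=\R^n$. As in Section \ref{sec:proofembed}, every threshold $t$ of a code of $x$ is admissible. Every threshold $\tau$ of a code of some $y\in K$ has $\Pro(S_y\ge\tau)\ge1/(2L)$ and $\Pro(S_y\le\tau)\ge1/(2L)$, and hence $|\tau|\le\sqrt{2L}$.

For each integer power of two $\Lambda$, let $\Tc_\Lambda$ be the set of triples $(y,t,\tau)$ such that $y\in K$, $t$ is admissible, $|\tau|\le\sqrt{2L}$ and
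\[
\Lambda/2<\sn{x-y}+|t-\tau|\le\Lambda .
\]
This set is empty unless $\Lambda\le C$. Choose $c_1$ so that $\delta:=c_1\Lambda$ satisfies $\delta\le\delta_0$ and $C_1\delta\le\Lambda/2$ for all such $\Lambda$. Let $C_3\ge\max\{1,1/c_1\}$ be a constant to be fixed last. It is enough to show that, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:target}
\Pro_m\big((S_x-t)(S_y-\tau)<0\big)\ge\delta/4
\end{equation}
for all $\Lambda\ge C_3(\eta+n/m)$ and all $(y,t,\tau)\in\Tc_\Lambda$.

\smallskip\noindent{\bf The net.}
Let $\kappa\in(0,1)$ be a small constant. Divide $\R^{n+2}$ into cubes of side $\kappa\Lambda$, and pick one point of $\Tc_\Lambda$ from each cube that meets it. All the vectors $y$ lie in the ball $\|y-x\|_1\le\Lambda$. Comparing volumes, the net has at most $(4e/\kappa)^n(C/(\kappa\Lambda))^2$ points. By \eqref{eq:etalow} this is at most $(C/\kappa)^{2n}$.

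\smallskip\noindent{\bf Estimates at a net point.}
Fix $(y',t',\tau')$ in the net and let $\Ec=\Ec(y',t',\tau',\delta)$. By Theorem \ref{thm:cell}, $\Pro(\Ec)>\delta$. Chernoff's bound gives
\begin{equation}\label{eq:many}
\Pro_m(\Ec)\ge\delta/2
\end{equation}
except with probability $e^{-\delta m/8}$.

On $\Ec$ we have $|S_x-t'|\le\Lambda+|S_{x-y'}|$. So Lemma \ref{lem:flip} shows that each $v$ with mean zero and $\|v\|_\infty\le1$ satisfies
\[
\E\exp(|S_v|\mathbf 1_\Ec)\le1+C\Lambda\le e^{C\Lambda}.
\]
Write $i\in\Ec$ if row $i$ lies in $\Ec$. By Markov's inequality, $\sum_{i\in\Ec}|S_v^{(i)}|\le(C+1)\Lambda m$ except with probability $e^{-\Lambda m}$. The left side is a seminorm of $v$. Taking a $\frac12$-net of at most $5^n$ such vectors, we get
\begin{equation}\label{eq:mass}
\sum_{i\in\Ec}|S_v^{(i)}|\le C_2\Lambda m\|v\|_\infty\quad\text{for all $v$ with mean zero}
\end{equation}
except with probability $5^ne^{-\Lambda m}$. The constant $C_2$ does not depend on $\kappa$ or $C_3$.

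Put $\kappa=\min\{c_1/4,\ c_1^2/(8C_2),\ 1/2\}$. Since $\Lambda m\ge C_3n$, a large enough $C_3$ makes \eqref{eq:many} and \eqref{eq:mass} hold on the whole net except with probability $e^{-\delta m/16}$. It also makes the sum of these probabilities over $\Lambda$ at most $e^{-n}$.

\smallskip\noindent{\bf Leaving the net.}
Given $(y,t,\tau)\in\Tc_\Lambda$, take the net point in its cube and let $v=y-y'$. The thresholds move by at most $\kappa\Lambda\le\delta/4$. A row $i\in\Ec$ is therefore counted in \eqref{eq:target} unless $|S_v^{(i)}|>\delta/2$. By \eqref{eq:mass}, the number of such rows is at most $2C_2\kappa\Lambda^2m/\delta\le\delta m/4$. Together with \eqref{eq:many}, this proves \eqref{eq:target}.\qed

\subsection{Computational aspects}

The set $K$ is not convex, but its normalization can be replaced by a linear objective. Given a code $z$, let $\hat y$ maximize
\[
\phi(y)=\frac1m\sum_{i=1}^m(z_i-p)S_y^{(i)}
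\]
over all $y$ that have mean zero, satisfy $\|y\|_\infty\le L$, and have $z$ as a code. This is a linear program. Put $\hat x=\hat y/\|\hat y\|_2$, or $\hat x=0$ if $\hat y=0$.

\begin{corollary}
Fix $x\in K$. With probability at least $1-4e^{-n}$, the estimate computed from any code of $x$ satisfies $\sn{\hat x-x}\le C(\eta(x)+n/m)$.
\end{corollary}

\begin{proof}
Assume again that $\eta+n/m$ is small, and let $t$ be a threshold of $z$. By Lemma \ref{lem:flip} and \eqref{eq:vc}, at least half of the rows have $|S_x^{(i)}-t|\ge c$. Since $\sum_i(z_i-p)=0$,
\[
\phi(\hat y)\ge\phi(x)=\frac1m\sum_i|z_i-p|\,|S_x^{(i)}-t|\ge c_2
\]
for some $c_2\in(0,1)$.

On the other hand, $\phi$ is bounded by the seminorm $\psi(y)=\frac1m\sum_i|S_y^{(i)}|$. Let $Q$ be the set of vectors with mean zero and $\|y\|_\infty\le L$, and let $\kappa=c_2/12$. For fixed $y\in Q$ the variable $S_y$ is subgaussian with parameter $L$, so $\psi(y)\le\|y\|_2+\kappa$ except with probability $e^{-cm}$. As $m\ge Cn$, this holds on a $\kappa$-net of $Q$ in $\|\cdot\|_\infty$ except with probability $e^{-n}$. Then every $y\in Q$ satisfies
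\[
\psi(y)\le\|y\|_2+2\kappa+(\kappa/L)\sup_Q\psi .
\]
This gives first $\sup_Q\psi\le4L$, and then $\psi(y)\le\|y\|_2+6\kappa$.

Consequently $\|\hat y\|_2\ge c_2/2$ and $\|\hat x\|_\infty\le2L/c_2$. The vector $z$ is a code of $\hat x$. Apply Theorem \ref{thm:local} with $2L/c_2$ in place of $L$, which can only decrease $\eta(x)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We prove the three statements of Theorem \ref{thm:lower} in order.

\smallskip\noindent{\bf Two inputs.}
Let $2h$ be the $k$th largest entry of $Ax$, so that $|h|\le\|x\|_\infty\le\sqrt3$. The function $\varphi(w)=w+w^3$ is odd and strictly increasing. Hence $\varphi(x_i-h)+\varphi(x_j-h)$ has the same sign as $x_i+x_j-2h$, including when that sign is zero. The vector $(\varphi(x_i-h))_i$ thus has the same code as $x$, and so does its standardization $y$.

The standard deviation of $(\varphi(x_i-h))_i$ lies between $1$ and $C$. So $\|y\|_\infty\le C$, and $y_i-x_i$ is a cubic polynomial in $x_i$ with leading coefficient at least $c$. Its third differences with step $\lfloor n/4\rfloor$ are then at least $c$ in absolute value. There are $\lfloor n/4\rfloor$ such differences on disjoint sets of indices, so $\|x-y\|_1\ge c$.

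\smallskip\noindent{\bf The rate $n/m$.}
We count codes, as is done for sign measurements in \cite{JLBB}. The code of $x$ is determined by the signs of $(Ax)_i-t$, where $t$ is the $k$th largest entry. An arrangement of $m$ hyperplanes in $\R^{n+1}$ has at most $\sum_{j\le n+1}2^j\binom mj\le(Cm/n)^{n+1}$ faces. So $\hat x$ takes at most this many values.

Let $\xi=b\mathbf 1+\sigma x$ be the sample, which we take to be uniform on $[-\sqrt3,\sqrt3]^n$. Then $|b|,\sigma\le\sqrt3$. Fix a possible value $w$ of $\hat x$ and $\rho\le1$, and suppose $\|x-w\|_1\le\rho$. Round $b,\sigma$ towards zero to multiples $b',\sigma'$ of $\rho$. Then $\|\xi-b'\mathbf 1-\sigma'w\|_1\le4\rho$. There are at most $C\rho^{-2}$ choices of $(b',\sigma')$, and each of these balls has volume at most $(8e\rho)^n$. Therefore
\[
\Pro(\|\hat x-x\|_1\le\rho)\le C^n(m/n)^{n+1}\rho^{n-2}.
\]
For $\rho=cn/m$ the right side equals $C^nc^{n-2}(m/n)^3$. Since $m\le2^n$, it is at most $e^{-n}$ for small $c$.

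\smallskip\noindent{\bf The term $s^{-1/2}$.}
Choose $b,w\in\{-1,1\}^n$ such that $b_I$ and $w_I$ are independent uniform signs. Put $\eps=a/\sqrt s$, and let $x$ and $y$ be the standardizations of $b+\eps w$ and $b+2\eps w$. Their coordinates are at most $\sqrt2$ in absolute value, and pairing $x-y$ with $w$ gives $\|x-y\|_1\ge c\eps$.

Order the rows by $(Ab)_i$, then by $(Aw)_i$, then by index. Let $z^*$ mark the top $k$ rows, and let $t$ be the value of $Ab$ at the $k$th of them. Call row $i$ exceptional if
\[
2\eps|(Aw)_i|\ge\max\{1,\ |(Ab)_i-t|/2\},
\]
and let $N$ be the number of such rows. The entries of $Ab$ differ by even integers. Among the other rows, the winners of $z^*$ therefore precede its losers, in the order given by $Ax$ and in the order given by $Ay$. So neither code can both drop a nonexceptional winner of $z^*$ and add a nonexceptional loser. Each code thus differs from $z^*$ in at most $2N$ places.

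For a fixed value of $t$, independence and Hoeffding's inequality show that a row is exceptional with probability at most
\[
\frac C{\sqrt s}\sum_{j\in\mathbb Z}\exp\Big(-\frac{\max\{1,j^2\}}{8a^2}\Big)\le\frac{C}{\sqrt s}\,e^{-1/(8a^2)} .
\]
Apply Chernoff's bound and a union bound over the $s+1$ possible values of $t$. With probability at least $1-e^{-n}$ we get $N\le Cm\,e^{-1/(8a^2)}/\sqrt s+2n$.\qed

\appendix
\section{Supplementary results}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Let $\Sigma_j$ be a sum of $j$ copies of $\Xt$. Since $\E|\Xt|^3\le L$, the Berry--Esseen theorem shows that $\Pro(\Sigma_j\in J)$ is within $2L/\sqrt j$ of its Gaussian value for every interval $J$. In particular
\begin{equation}\label{eq:be}
\Pro(\Sigma_j\in J)\le(|J|+2L)/\sqrt j .
\end{equation}
This proves (a) when $\eta=s^{-1/2}$. In the graded case, one term has a density bounded by $L$ and supported in $[-L,L]$. Applying \eqref{eq:be} to the other terms, if there are any, bounds the density of $\Sigma_r$ by $C/\sqrt r$. This proves (a) in that case too.

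For (b), let $\ell=(2L+1)\sqrt{2\pi}\,e^{2M^2}$. By the Berry--Esseen bound, $\Sigma_j$ gives probability at least $1/\sqrt j$ to every interval of length $\ell$ inside $[-2M\sqrt j,2M\sqrt j]$. We write $\sqrt r(Z+N)=\Sigma_j+H$ with independent summands, as follows.
\begin{itemize}
\item If $\eta=s^{-1/2}$, take $j=r$, let $H$ be uniform on $[0,\ell]$, and put $N=H/\sqrt r$.
\item In the graded case take $N=0$, let $H$ be the sum of $\lceil\ell\rceil$ of the terms, and put $j=r-\lceil\ell\rceil$.
\end{itemize}
In both cases $|H|\le C_M$, and the density $f_H$ is at most $C_M$ everywhere and at least $1/C_M$ on some interval of length $\ell$. In the graded case this interval lies in the middle half of the support, whose length is at least $\ell$ because $\beta-\alpha\ge2$.

The density of $\Sigma_j+H$ at $u$ is $\E f_H(u-\Sigma_j)$. By \eqref{eq:be} it is at most $C_M/\sqrt j$, after enlarging $C_M$. For $|u|\le M\sqrt r$ and large $s$ it is at least $1/(C_M\sqrt j)$. Rescaling gives (b).
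\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $\Gamma$ be the expectation on the right. We may assume $\Gamma<10^{-3}$, since $\|U\|_{(r)}\le B$. By the inequalities of Markov and Chebyshev,
\begin{equation}\label{eq:conc}
\Pro(|W-b|>10^3\Gamma)\le0.002 .
\end{equation}
Choose $\theta\ge0$ with $\Pro(|U|>\theta)\le1/r\le\Pro(|U|\ge\theta)$. Let $U'$ be $U$ clipped to $[-\theta,\theta]$, and let $U''=U-U'$. Put $\sigma^2=\operatorname{Var}U'$ and $\mu=\sqrt r\,\|U''\|_1$. As $|\E U'|=|\E U''|\le\mu$, we have $\|U\|_{(r)}\le\sigma+2\mu$.

We first bound $\mu$. Write $Z_{-i},W_{-i}$ for $Z,W$ with the $i$th term removed. Since $\Pro(|U|\le\theta)\ge\frac12$, inequality \eqref{eq:conc} gives a number $u_0\in[-\theta,\theta]$ such that
\[
\Pro\big(|W_{-i}+u_0/\sqrt r-b|>10^3\Gamma\big)\le0.004 .
\]
Let $G_i$ be the event that $|W_{-i}+u_0/\sqrt r-b|\le10^3\Gamma$, that $|Z_{-i}|\le50$, and that $|U_j|\le\theta$ for all $j\ne i$. It is independent of the $i$th pair, and $\Pro(G_i)\ge1/e-0.005>1/3$.

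The events $G_i\cap\{|U_i|>\theta\}$ are disjoint. On each of them $|Z|\le51$ and $|U_i-u_0|\ge|U_i''|$, so $F(W-b)\ge F(U_i''/\sqrt r)-10^3\Gamma$. Summing over $i$,
\[
\Gamma\ge\frac r3\,\E F(U''/\sqrt r)-10^3\Gamma\ge\frac{\mu}{3B}-10^3\Gamma .
\]
Hence $\mu\le CB\Gamma$.

It remains to bound $\sigma$, and we may assume $\sigma>\mu$. Then $\theta^2/r\le\E U'^2\le2\sigma^2$. The variable $W'=r^{-1/2}\sum_iU_i'$ has variance $\sigma^2$ and fourth central moment at most $3\sigma^4+4\theta^2\sigma^2/r\le11\sigma^4$. It follows that $\E(W'-b)^4\le88\,(\E(W'-b)^2)^2$. The Paley--Zygmund inequality gives
\[
\Pro(|W'-b|>\sigma/2)\ge\frac9{16\cdot88}>0.006 .
\]
On the other hand $\E|W-W'|\le\mu$, so \eqref{eq:conc} gives $\Pro(|W'-b|>10^3(\Gamma+\mu))\le0.003$. Therefore $\sigma\le2\cdot10^3(\Gamma+\mu)\le CB\Gamma$.
\end{proof}

\begin{lemma}\label{lem:distinct}
Suppose the rows of the matrix are indicators of independent uniformly random $s$-subsets. Then Theorems \ref{thm:embed} and \ref{thm:local} hold with $\eta(x)+s^2/n$ in place of $\eta(x)$, with probabilities at least $1-2e^{-d}$ and $1-3e^{-n}$ respectively.
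\end{lemma}

\begin{proof}
Start from $A$ and replace every row that has a repeated index by an independent random $s$-subset. The resulting matrix $A'$ has the required law. A row is replaced with probability at most $s^2/(2n)$. So the number $N$ of replaced rows is at most $ms^2/n+d$, except with probability $e^{-d}$. For Theorem \ref{thm:local} take $d=n$.

Let $z$ be a code of a vector under $A'$. Form a code of the same vector under $A$, breaking ties in favor of the winners of $z$. On the unchanged rows, one of the two sets of winners contains the other. Both codes have $k$ ones, so they differ in at most $2N$ places. Apply the theorems to the codes under $A$.
\end{proof}

\end{document}
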